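# A Tight Speed Limit for Tracking Time-Varying LQR with Preconditioned Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

One preconditioned policy gradient step per round can follow a drifting Linear Quadratic Regulator if the drift is slow enough. We determine how slow, up to constant factors. Suppose that the cost matrices dominate the identity, the optimal cost-to-go matrices have norm at most $\kappa\ge2$, and the learner starts at the optimal policy and receives exact gradients. With Gauss–Newton scaling and learning rate $\eta\in(0,1]$, the critical drift per round is of order

$$\frac1\kappa\min\Big\{\eta,\ \frac{\sqrt\eta}{\log\kappa}\Big\}.$$

Below a small multiple of this rate, the policy stays near-optimal from every initial state, in every dimension. Conversely, for each $\Lambda$ and all large $\kappa$, a multiple depending only on $\Lambda$ can make it more than $\Lambda$ times worse than optimal from some initial state, on a single-input system of dimension at most $\kappa$. In this sense policy iteration tolerates drift $\Theta(1/(\kappa\log\kappa))$, whereas re-solving the Riccati equation tolerates $\Theta(1/\kappa)$. We also treat a single trajectory. Given model estimates accurate to $\nu/\kappa$ and drift $\nu/\kappa^2$ per time step, with $\nu$ small, one update every $\Theta(\kappa/\log\kappa)$ steps is $(1+O(\nu))$-competitive with the best causal controller that knows all the systems in advance.

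## 1 Introduction

When a plant changes over time, a natural strategy is to keep the current controller and improve it by one step. For LQR the usual steps are the preconditioned policy gradient updates of [2], which include policy iteration [3, 4]. The basic question about this strategy is how fast the plant may move before the controller falls behind.

Zhang [1] analyzed such an update for systems that shift by $O(1/T)$ per time step. A central step there is that the progress made by an update offsets the damage done by the drift. The admissible drift is an unspecified polynomial in the system constants, and the progress bound carries a factor that is of order $1/\kappa$ for lightly damped systems. Here $\kappa$, the norm of the optimal cost-to-go matrix, serves as an effective horizon. That paper closes by asking for faster drift and a stronger comparator.

We find the order of the admissible drift jointly in the horizon and the learning rate. Our setting is the outer loop of [1], with exact gradients and an optimal initial policy. Our comparator is the optimal policy of each round, evaluated from every initial state. For $\eta$ below $1/\log^2\kappa$, the admissible drift is proportional to $\eta$. Above that value it grows only like $\sqrt\eta$, and it ends a factor $\log\kappa$ short of the limit that applies to all algorithms.

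Both bounds come from one effect. An update acts on trajectories through a causal operator whose symmetric part is controlled by the cost-difference identity. The norm of the whole operator can exceed that of its symmetric part by a factor $\log\kappa$. In the frequency domain, a small change of gain can demand a much larger change of phase. A policy that supplies this phase too quickly inflates its loop gain, and its later updates stop responding to the plant at the affected frequencies.

## 2 Related Works

**Time-Varying Online LQR.** The closest work is [1], whose Lemmas 7.2 and 7.4 balance descent against drift. Given stabilizing controllers, [5] obtains the optimal dynamic regret in terms of $T$ and the total variation of an unknown system. Adversarial disturbances are treated in [6, 7], and stability of certainty equivalence under drift in [8]. These works do not determine how the drift tolerated by a policy update depends on the horizon.

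**Perturbed Policy Updates.** Global convergence on a fixed system is proved in [2]. Robustness to small errors is proved for policy iteration in [9, 10], for gradient flows in [11], and for adaptive control with one gradient step per sample in [12]. These are sufficient conditions, with margins that are implicit or polynomial in the system constants. We know of no earlier matching upper and lower bounds for tracking.

**Certainty Equivalence.** Perturbation bounds for the Riccati controller appear in [13, 14, 15]. For example, [14] allows model error of order $\kappa^{-5}$. Our Lemma 7.1 allows error of order $\kappa^{-1}$.

**Classical Tools.** We use Kalman's return-difference identity [16] and the dyadic decomposition of a triangular matrix [18]. That a Newton step multiplies a spectral factor by a function with positive real part goes back to Wilson [17]. Comparing systems through their trajectory spaces is the idea behind the gap metric [19]. The lower bound uses Bode's gain–phase relation [21], and Section 7.4 is a frozen-time argument in the tradition of [20].

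## 3 Background

**Time-invariant Systems.** A system is a matrix $\theta=[A\ B]$, with dynamics $x_{t+1}=Ax_t+Bu_t+w_t$, where $x_t\in\mathbb R^d$ and $u_t\in\mathbb R^k$. The noise has mean zero and covariance $\Sigma_w$. We write $P[x]:=x^*Px$ for real or complex $x$. The stage cost is $c(x,u):=Q[x]+R[u]$.

A policy $K$ is stabilizing if $L:=A+BK$ has spectral radius less than one. In that case define

$$P_K=Q+K^\top RK+L^\top P_KL,\qquad G_K:=R+B^\top P_KB,\qquad E_K:=RK+B^\top P_KL.$$

The steady-state cost is $J(K)=\operatorname{Tr}(\Sigma_wP_K)$. Its gradient is $2E_K$ times the steady-state covariance, so $E_K$ is the preconditioned gradient. The optimal policy $K^*$ satisfies $E_{K^*}=0$. We denote its matrices and cost by $P^*,G^*,J^*$.

**Definition 3.1 (Excess).** The excess $\varepsilon(\theta,K)$ of a stabilizing policy is the least $\varepsilon\ge0$ such that $P_K\preceq(1+\varepsilon^2)P^*$.

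Equivalently, $J(K)\le(1+\varepsilon^2)J^*$ for every noise covariance.

**Online Protocol.** In round $\tau$ the learner commits to $K_\tau$ and pays its steady-state cost $J_\tau(K_\tau)$ on the system $\theta_\tau$. It then receives the matrices $E_\tau,G_\tau$ of the pair $(\theta_\tau,K_\tau)$ and sets

$$K_{\tau+1}:=K_\tau-\eta M_\tau^{-1}E_\tau,\qquad \eta\in(0,1].\tag{1}$$

Taking $M_\tau$ to be a multiple of the identity gives the update of [1]. Taking $M_\tau=G_\tau$ gives the Gauss–Newton update, which is policy iteration when $\eta=1$.

**Additional notations.** Matrix norms are operator norms. The letter $C$ denotes universal constants that may change from line to line, and $c_0>0$ is a sufficiently small universal constant.

## 4 Main Result

**Assumptions.**

1) **Normalized costs:** $Q\succeq I$ and $R\succeq I$.
2) **Bounded horizon:** every $\theta_\tau$ is stabilizable, with $P_\tau^*\preceq\kappa I$.
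3) **Bounded drift:** $\delta_\tau:=\|\theta_{\tau+1}-\theta_\tau\|\le\delta$.
4) **Initialization:** $K_0$ is optimal for $\theta_0$.
5) **Scaling:** either $M_\tau=G_\tau$, in which case we put $\chi:=1$, or $M_\tau$ is a fixed matrix $M$ with $2G_\tau^*\preceq M\preceq\chi G_\tau^*$ for all $\tau$.

Define

$$\ell:=5+\log_2\kappa,\qquad \delta_\star:=\frac1\kappa\min\Big\{\eta,\frac{\sqrt\eta}{\ell}\Big\}.$$

**Theorem (Main).**

*(a) Under Assumptions 1–5, suppose that $\delta\le c_0\chi^{-3/2}\delta_\star$. Then every $K_\tau$ stabilizes $\theta_\tau$, and*

$$\varepsilon(\theta_\tau,K_\tau)\le\min\Big\{\frac18,\ \frac{C\chi\kappa\delta}{\eta}\Big\}.$$

*Moreover, for every $n$ and every noise covariance,*

$$\sum_{\tau=0}^n\big(J_\tau(K_\tau)-J_\tau^*\big)\le C\Big(\frac{\chi\kappa}{\eta}\Big)^2\Big(\max_{\tau\le n}J_\tau^*\Big)\sum_{\tau<n}\delta_\tau^2 .$$

*(b) For every $\Lambda\ge2$ there are constants $C_\Lambda,\kappa_\Lambda$ such that, for all $\kappa\ge\kappa_\Lambda$ and $\eta\in(0,1]$, there is a fixed sequence of systems with the following properties.*

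- *It satisfies Assumptions 1–3 with $\delta\le C_\Lambda\delta_\star$, $k=1$, $d\le\kappa$, $Q=I$, $R=1$ and $\|A_\tau\|,\|B_\tau\|\le1$.*
- *Run the Gauss–Newton update from the optimal $K_0$ with any learning rates $\eta_\tau\in[0,\eta]$, even adaptively chosen. Then in some round $K_\tau$ is not stabilizing or violates $P_{K_\tau}\preceq\Lambda P_\tau^*$.*

The next result concerns the costs incurred along one trajectory $x_{t+1}=A_tx_t+B_tu_t+w_t$. Here $x_0=0$, the systems are fixed in advance, and $w_t$ is independent of the past. Put

$$\mathrm{Cost}:=\mathbb E\Big[\sum_{t<T}c(x_t,u_t)+P_T^*[x_T]\Big].$$

Let $\mathrm{OPT}$ be its infimum over all causal controllers that know the entire sequence of systems.

**Corollary 4.1.** *Let Assumptions 1 and 2 hold, and let $\nu$ be below a small universal constant. Suppose that $\|\theta_{t+1}-\theta_t\|\le\nu/\kappa^2$, and that before acting at time $t$ the learner has an estimate with $\|\hat\theta_t-\theta_t\|\le\nu/\kappa$. Then Algorithm 2, which solves one initial Riccati equation and makes one update every $\lceil\kappa/\ell\rceil$ steps, satisfies*

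$$\mathrm{Cost}\le(1+C\nu)\sum_{t<T}J_t^*\qquad\text{and}\qquad \mathrm{Cost}\le(1+C\nu)\,\mathrm{OPT}.$$

**Remarks.**

- For the Gauss–Newton update, part (a) does not depend on the dimensions, on $\|A\|$ or $\|B\|$, or on any controllability constant. We do not claim that the dependence on $\chi$ is tight.
- When $k=1$, part (b) also covers the update of [1] with any step sizes at most $\eta/G_\tau$.
- Taking $K_{\tau+1}$ to be optimal for $\theta_\tau$ gives excess at most $C\kappa\delta$ whenever $\delta\le c_0/\kappa$, by Lemma 7.1. No rule can guarantee stability at drift $2/(\kappa-1)$: the scalar systems $[1\ \ \pm\frac1{\kappa-1}]$ with $Q=R=1$ have $P^*\le\kappa$ and no common stabilizing gain.
- Part (b) concerns the worst initial state, or equivalently the worst noise covariance. It does not assert instability, or a large cost under isotropic noise.
- Corollary 4.1 accepts estimates that depend on past data, but we do not construct an estimator. For its first bound, the drift scale $\kappa^{-2}$ cannot be improved (Section 7.4).

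## 5 The Preconditioned Update on Trajectories

Fix a system and a stabilizing $K$. If $u=Kx+e$ and $x^+=Ax+Bu$, expanding the squares gives

$$c(x,u)+P_K[x^+]-P_K[x]=2\operatorname{Re}(e^*E_Kx)+G_K[e].\tag{2}$$

Averaging (2) over a steady state gives the cost-difference formula used in [1, 2]. We sum it along noiseless trajectories instead.

Let $\mathcal H$ be the Hilbert space of sequences $\xi=(x_t,u_t)_{t\ge0}$ with $\|\xi\|^2:=\sum_tc(x_t,u_t)<\infty$. Let $\mathcal V$ be the closed subspace of noiseless trajectories that start at $0$. For a state $x$ and a square-summable sequence $e$, define:

- $Zx\in\mathcal H$, the trajectory of $K$ from $x$;
- $Fe\in\mathcal V$, the trajectory from $0$ with $u_t=Kx_t+e_t$;
- $Ox$ and $Ne$, the sequences $(E_Kx_t)_{t\ge0}$ along $Zx$ and $Fe$ respectively.

The map $F$ is an isomorphism onto $\mathcal V$, and $N$ is strictly lower triangular in time. Write $\|e\|_M^2:=\sum_tM[e_t]$. Summing (2) gives

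$$\|Zx+Fe\|^2=P_K[x]+2\langle e,Ox+Ne\rangle+\|e\|_{G_K}^2.\tag{3}$$

In particular $F^*Z=O$.

The finite-cost trajectories from $x$ form the affine space $Zx+\mathcal V$, and $P^*[x]$ is their least squared norm. Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and let $X:=P_K-P^*$. Then $X[x]=\|\Pi Zx\|^2$.

**Definition 5.1 (Response bounds).** For $M\succ0$, let $a$ and $b$ be the infimum and supremum of $\|e\|_M^2/\|Fe\|^2$ over $e\ne0$.

For $K=K^*$ and $M=G^*$, Equation 3 gives $a=b=1$, which is Kalman's identity. In general, the isomorphism $FM^{-1/2}$ onto $\mathcal V$ scales squared norms by factors between $1/b$ and $1/a$, and so does its adjoint. Since $O=F^*\Pi Z$,

$$X[x]/b\ \le\ \|Ox\|_{M^{-1}}^2\ \le\ X[x]/a.\tag{4}$$

The left inequality is a form of gradient dominance in which the horizon does not appear. The horizon enters the analysis of an update only through the next lemma.

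**Lemma 5.2.** *Suppose that $Q\succeq I$, $P^*\preceq\kappa I$ and $\varepsilon:=\varepsilon(\theta,K)\le1$. Then*

$$\|Ne\|_{M^{-1}}\le\frac{\ell\varepsilon}{a}\|e\|_M .$$

**Proof.** A change of input coordinates reduces to $M=I$. Since $P_K\preceq2\kappa I$ and $Q\succeq I$, we have $P_K[Lx]\le(1-\frac1{2\kappa})P_K[x]$.

Let $e$ be supported on times before $s$, and let $x_t$ be the states of $Fe$. The part of $Ne$ at times $s+r$ and later is $Ox_{s+r}$. Also $P_K[x_s]\le\|Fe\|^2\le\|e\|^2/a$. By (4) and $X\preceq\varepsilon^2P_K$,

$$\|Ox_{s+r}\|^2\le\frac{\varepsilon^2}{a}P_K[x_{s+r}]\le\frac{\varepsilon^2}{a^2}\exp\Big(-\frac r{2\kappa}\Big)\|e\|^2 .$$

Thus any block of $N$ with columns before $s$ and rows from $s+r$ onward has norm at most $(\varepsilon/a)\exp(-r/(4\kappa))$.

Let $p:=\lceil\log_2 2\kappa\rceil$, and cut time into windows of length $2^p$. Sort the entries of $N$, with row $t$ greater than column $t'$, as follows.

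- If $t,t'$ lie in one window, there is a unique dyadic interval, of length $2^j$ with $1\le j\le p$, that has $t'$ in its left half and $t$ in its right half. Group these entries by $j$.
- Otherwise their windows are $i\ge1$ apart. Group these entries by $i$.

Each group consists of blocks with disjoint rows and disjoint columns, so its norm is the largest norm of one block. Hence

$$\|N\|\le\frac\varepsilon a\Big(p+\sum_{i\ge1}\exp\big(-\tfrac{i-1}2\big)\Big)\le\frac{\ell\varepsilon}a.\qquad\square$$

## 6 Algorithm

Algorithm 1 is the update (1), with no projection or restart. Algorithm 2 runs it on a moving average of the estimates. Averaging prevents estimation errors from acting as fast drift.

**Algorithm 1** Preconditioned tracking

> **Input:** learning rate $\eta$, optimal policy $K_0$ for $\theta_0$.
> **for** $\tau=0,1,\dots$ **do**
>   Play $K_\tau$ and receive $E_\tau,G_\tau$.
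>   Set $K_{\tau+1}=K_\tau-\eta M_\tau^{-1}E_\tau$.

**Algorithm 2** Tracking on a single trajectory

> **Input:** $\kappa$. Set $m=\lceil\kappa/\ell\rceil$ and $\tilde\theta_0=\hat\theta_0$. Let $K$ be optimal for $\tilde\theta_0$.
> **for** $t=0,\dots,T-1$ **do**
>   If $t>0$, set $\tilde\theta_t=(1-1/\kappa)\tilde\theta_{t-1}+\hat\theta_t/\kappa$.
>   If $m$ divides $t$, replace $K$ by $K-G_K^{-1}E_K$, computed for $\tilde\theta_t$.
>   Play $u_t=Kx_t$.

## 7 Analysis

**Proof Overview.** For part (a) we maintain the invariant

$$\varepsilon\le\bar\varepsilon:=\frac18\min\Big\{1,\frac1{\ell\sqrt{\chi\eta}}\Big\},\qquad a\ge\frac12,\qquad b\le2\chi.\tag{5}$$

The response bounds make the update contract the excess. A small excess in turn makes $N$ small, and then the update restores the response bounds. A shift of size $\delta$ perturbs each quantity at order $\kappa\delta$. For part (b) we follow the phase of the loop along a radius of the unit disc.

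### 7.1 Maintaining stability

For a stabilizing $K$, let $\Phi v\in\mathcal H$ be the sequence with $x_0=0$, $x_{t+1}=Lx_t+v_t$ and $u_t=Kx_t$. Along it,

$$P_K[x_{t+1}]=P_K[Lx_t]+2v_t^\top P_Kx_{t+1}-P_K[v_t]\le P_K[x_t]-c(x_t,u_t)+2\|P_K\|\|v_t\|\|x_{t+1}\|.$$

Summing over $t$ and applying Cauchy–Schwarz with $Q\succeq I$ gives

$$\|\Phi\|\le2\|P_K\|.\tag{6}$$

**Lemma 7.1 (Shift lemma).** *Suppose that $Q,R\succeq I$, $P^*(\theta)\preceq\kappa I$, $\varepsilon(\theta,K)\le1$, and $\|\theta'-\theta\|\le\nu/\kappa$ with $\nu\le c_0$. Then $K$ stabilizes $\theta'$. In passing from $\theta$ to $\theta'$, each of the quadratic forms $P_K$, $P^*$, $G_K$ and $e\mapsto\|Fe\|^2$ changes by a factor within $1\pm C\nu$. Moreover,*

$$\varepsilon(\theta',K)\le\varepsilon(\theta,K)+C\nu .$$

**Proof.** Define $(\Delta\xi)_t:=(A'-A)x_t+(B'-B)u_t$ and $U:=I-\Phi\Delta$. By (6), $\|U-I\|\le4\nu$. So $U$ is invertible and $\|U^{-1}-I\|\le C\nu$.

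The sequences $\xi$ and $U\xi$ have the same initial state and the same deviations $u_t-Kx_t$. The residual $x_{t+1}-Ax_t-Bu_t$ of $U\xi$ equals the residual $x_{t+1}-A'x_t-B'u_t$ of $\xi$. Therefore $U^{-1}$ maps the finite-cost trajectories of $\theta$ bijectively onto those of $\theta'$, preserving initial states and deviations.

It follows that $Z'=U^{-1}Z$ has finite norm, so $K$ stabilizes $\theta'$, and that $F'=U^{-1}F$. The comparisons of quadratic forms follow. For $G_K$, note that $G_K[v]=\|F(v,0,0,\dots)\|^2$.

Finally, $\sqrt{X[x]}=\sup_{e\ne0}\langle Zx,Fe\rangle/\|Fe\|$, and

$$\langle Z'x,F'e\rangle\le\langle Zx,Fe\rangle+C\nu\|Zx\|\|Fe\|.$$

Hence $\sqrt{X'[x]}\le(1+C\nu)\sqrt{X[x]}+C\nu\sqrt{P_K[x]}$. Divide by $\sqrt{P^*(\theta')[x]}$ and use $\varepsilon(\theta,K)\le1$. $\square$

**Lemma 7.2 (Descent lemma).** *Let $K$ be stabilizing, $G_K\preceq M$, $\eta\in(0,1]$, and $K':=K-\eta M^{-1}E_K$. Then $K'$ is stabilizing and $P_{K'}\preceq P_K$.*

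*Suppose also that $Q\succeq I$, $P^*\preceq\kappa I$, $M\preceq\chi G_K$, and that (5) holds. Then the quantities of $K'$, for the same system and the same $M$, satisfy*

$$\varepsilon'\le\Big(1-\frac\eta{9\chi}\Big)\varepsilon,\qquad a'\ge\frac{1+\eta}2,\qquad b'\le2\chi\Big(1-\frac\eta{4\chi}\Big),$$

*and $(1-\eta/4)G_K\preceq G_{K'}\preceq G_K$.*

**Proof.** Change input coordinates so that $M=I$. For $e=-\eta E_Kx$, the right side of (2) is nonpositive. So the total cost of $K'$ from $x$ is at most $P_K[x]$, which proves the first claim.

Under the further hypotheses, Lemma 5.2 gives $\|N\|\le2\ell\bar\varepsilon$. Consequently

$$\eta\|N\|^2\le\frac1{4\chi},\qquad \eta\|N\|\le\frac12 .$$

*Response bounds.* Take $\xi=Fe\in\mathcal V$. Its deviations from $K'$ are $e'=e+\eta Ne$. By (3), $2\langle e,Ne\rangle=\|\xi\|^2-\|e\|_{G_K}^2$, so

$$\|e'\|^2=\|e\|^2-\eta\|e\|_{G_K}^2+\eta\|\xi\|^2+\eta^2\|Ne\|^2 .$$

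Since $I/\chi\preceq G_K\preceq I$, this gives $a'\ge(1-\eta)a+\eta$ and $b'\le(1-\frac{3\eta}{4\chi})b+\eta$. Both stated bounds follow from (5).

*Excess.* Let $y:=(E_Kx_t)_t$ along the trajectory of $K'$ from $x$. This trajectory is $Zx-\eta Fy$, so $(I+\eta N)y=Ox$. By (3), the decrease $(P_K-P_{K'})[x]$ equals $2\eta\|y\|^2-\eta^2\|y\|_{G_K}^2$, which lies between $\eta\|y\|^2$ and $2\eta\|y\|^2$. Also $\frac49\|Ox\|^2\le\|y\|^2\le4\|Ox\|^2$. Combining these with (4),

$$\frac{2\eta}{9\chi}X\ \preceq\ P_K-P_{K'}\ \preceq\ 16\eta X .$$

The left inequality gives the bound on $\varepsilon'$. The right one gives

$$0\preceq G_K-G_{K'}\preceq16\eta\varepsilon^2B^\top P^*B\preceq(\eta/4)G_K.\qquad\square$$

### 7.2 Bounding the Regret

**Proof of part (a).** We show by induction that (5) holds for $(\theta_\tau,K_\tau,M_\tau)$. Whenever it holds, $G_\tau^*\preceq G_\tau\preceq2G_\tau^*$. Assumption 5 then gives $G_\tau\preceq M_\tau\preceq\chi G_\tau$, as Lemma 7.2 requires.

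Initially $\varepsilon_0=0$ and $N=0$, so (3) gives $1\le a_0\le b_0\le\chi$.

For the inductive step, apply Lemma 7.2 on $\theta_\tau$, and then apply Lemma 7.1 to $K_{\tau+1}$ with $\nu_\tau:=\kappa\delta_\tau$. Under either choice of scaling,

$$(1-\eta/4)(1-C\nu_\tau)M_\tau\preceq M_{\tau+1}\preceq(1+C\nu_\tau)M_\tau .$$

Since $(1+\eta)(1-\eta/4)\ge1+\eta/2$, we obtain

$$a_{\tau+1}\ge\frac12\Big(1+\frac\eta2\Big)(1-C\nu_\tau),\qquad b_{\tau+1}\le2\chi\Big(1-\frac\eta{4\chi}\Big)(1+C\nu_\tau),$$

$$\varepsilon_{\tau+1}\le\Big(1-\frac\eta{9\chi}\Big)\varepsilon_\tau+C\nu_\tau .$$

The hypothesis on $\delta$ implies $\nu_\tau\le8c_0\eta\bar\varepsilon/\chi$. For small $c_0$, these three inequalities therefore preserve (5).

Unrolling the last one gives $\varepsilon_\tau\le C\chi\kappa\delta/\eta$. Young's convolution inequality gives $\sum_{\tau\le n}\varepsilon_\tau^2\le C(\chi/\eta)^2\sum_{\tau<n}\nu_\tau^2$. The regret bound follows from $J_\tau(K_\tau)-J_\tau^*\le\varepsilon_\tau^2J_\tau^*$. $\square$

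### 7.3 The Lower Bound

In this section $k=1$, $Q=I$, $R=1$, and $A$ is stable. For a stabilizing $K$ define

$$g_K(z):=1-zK(I-zA)^{-1}B=\frac{\det(I-zL)}{\det(I-zA)},\qquad g_*:=g_{K^*},\qquad f:=\frac{g_*}{g_K}.$$

These functions are analytic and zero-free on the closed unit disc, and equal $1$ at the origin. We use the logarithms that vanish at the origin, and write $\arg:=\operatorname{Im}\log$. Multiplying by $I-zL$ verifies

$$(I-zA)^{-1}B=g_K\,(I-zL)^{-1}B,\qquad K(I-zA)^{-1}=g_K\,K(I-zL)^{-1}.\tag{7}$$

On the unit circle put $S(\zeta):=1+\|(I-\zeta A)^{-1}B\|^2$.

We work along the radius $z_s:=i\tanh s$, for $s\ge0$. The disc automorphism

$$\mu_s(\zeta):=i\,\frac{\zeta+\tanh s}{1+\zeta\tanh s}$$

sends $0$ to $z_s$. The Poisson average at $z_s$ of a function $v$ on the circle is $\langle v\rangle_s:=\frac1{2\pi}\int_0^{2\pi}v(\mu_s(e^{i\omega}))\,d\omega$. For $\psi$ analytic on the closed disc,

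$$\frac d{ds}\psi(z_s)=(\psi\circ\mu_s)'(0)=\frac1\pi\int_0^{2\pi}\operatorname{Re}\psi(\mu_s(e^{i\omega}))\,e^{-i\omega}\,d\omega.\tag{8}$$

The next lemma says that a good policy must follow the optimal phase, that changing phase raises the gain, and that high gain weakens later updates.

**Lemma 7.3.** *On the unit circle, $S=G^*|g_*|^2$. Suppose that $P_K\preceq\Lambda P^*$. Let $K':=K-\eta'E_K/G_K$ with $0\le\eta'\le\eta\le1$, and let $h:=g_{K'}/g_K$. Then for all $s\ge0$:*

1. $\big|\frac d{ds}\log f(z_s)\big|\le2\log(1+\Lambda)$;
2. $\log|h(z_s)|\ge-\eta+\frac12(\arg h(z_s))^2$;
3. $\big|\frac d{ds}\log h(z_s)\big|\le2\eta\Lambda|f(z_s)|^2$.

**Proof.** For $|z|\le1$ let $x:=(I-zL)^{-1}B$. By (7),

$$f(z)=1+z(K-K^*)x,\qquad h(z)=1+\eta'zE_Kx/G_K .$$

The input $u:=1+zKx=1/g_K(z)$ moves the state $zx$ to the state $x$. For $|z|=1$, applying (2) to this transition gives

$$S/|g_K|^2=G_K+2\operatorname{Re}(zE_Kx).$$

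The case $K=K^*$ is $S=G^*|g_*|^2$. For general $K$, the analytic function $q(z):=1+2zE_K(I-zL)^{-1}B/G_K$ therefore has real part $(G^*/G_K)|f|^2$ on the circle. Note that $h=1-\eta'/2+\eta'q/2$.

Now take $z=z_s$. Apply (2) to the same transition, with $K^*$ as the reference policy, and drop the stage cost. This gives

$$(1-|z|^2)P^*[x]\le G^*|f(z)|^2 .$$

Summing (2) for $K^*$ along the trajectory of $K$ from $x$ gives $X[x]=G^*\sum_t|(K-K^*)L^tx|^2$. By the resolvent identity,

$$\sum_{t\ge0}\zeta^t(K-K^*)L^tx=\frac{f(\zeta)-f(z)}{\zeta-z}.$$

Parseval's identity yields $(1-|z|^2)X[x]=G^*\big(\langle|f|^2\rangle_s-|f(z)|^2\big)$. Since $X\preceq(\Lambda-1)P^*$, we conclude that

$$\langle|f|^2\rangle_s\le\Lambda|f(z_s)|^2.\tag{9}$$

For item 1, let $v:=\log|f/f(z_s)|^2$. Then $\langle v\rangle_s=0$. Jensen's inequality and (9) give $\langle|v|\rangle_s=2\langle v_+\rangle_s\le2\log(1+\Lambda)$. Now apply (8).

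For item 2, $\operatorname{Re}q>0$ throughout the disc, so $\operatorname{Re}h\ge1-\eta/2$. Thus $|\arg h|<\pi/2$ and $|h|\ge(1-\eta/2)/\cos(\arg h)$. Take logarithms and use $-\log\cos\varphi\ge\varphi^2/2$.

For item 3, (8) and (9) give $|\frac d{ds}q(z_s)|\le2\langle\operatorname{Re}q\rangle_s\le2\Lambda|f(z_s)|^2$. Combine this with $|h|\ge1/2$. $\square$

**The hard systems.** Fix $\Gamma\ge2$ and a multiple $d$ of $4$. For $0\le j<d/2$ let $\omega_j:=(2j+1)\pi/d$. For $\sigma\in[1,\Gamma]$, let $A(\sigma)$ be block diagonal, with $j$-th block equal to $1-\gamma_j$ times the rotation by $\omega_j$, where

$$\gamma_j:=\begin{cases}\Gamma/(d\sigma)&\text{if }\omega_j<\pi/2,\\ \Gamma/d&\text{if }\omega_j>\pi/2.\end{cases}$$

Each block of $B$ is $(\sqrt{2\Gamma}/d,\,0)^\top$. This is a bank of lightly damped oscillators in which only the damping of the lower frequencies varies.

For large $d$ we have $\|A\|,\|B\|\le1$. Comparison with the zero policy gives $P^*\preceq(I-A^\top A)^{-1}\preceq dI$. Put $H:=\frac18\log d$.

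**Lemma 7.4.** *If $d$ is large enough in terms of $\Gamma$, then $S\le C\Gamma$ on the circle, $|\log|g_*||\le C\log\Gamma$ on the disc, and*

$$\Big|\frac d{ds}\arg g_*(z_s)-\frac{\log\sigma}\pi\Big|\le C\qquad(0\le s\le H).$$

**Proof.** Unitary diagonalization gives $S(\zeta)=1+\Gamma d^{-2}\sum_\lambda|\zeta-\lambda|^{-2}$, where $\lambda$ ranges over the eigenvalues $(1-\gamma_j)e^{\pm i\omega_j}$. Their angles are spaced $2\pi/d$ apart. Up to universal factors, $|\zeta-\lambda|^2$ equals $\gamma_j^2$ plus the squared angular distance. Write $\gamma:=\Gamma/(d\sigma)\ge1/d$.

- Everywhere on the circle, the sum is at most $Cd/\gamma$. So $1\le S\le C\sigma$.
- If $\operatorname{Re}\zeta>0$, at least $d\gamma$ eigenvalues with damping $\gamma$ lie within angle $4\pi\gamma$ of $\zeta$. So $S\ge\sigma/C$.
- Suppose that $\operatorname{Re}\zeta<0$ and that $\zeta$ is at angle at least $d^{-1/2}$ from $\pm i$. The left eigenvalues contribute at most $C$ to $S$, and the right ones at most $C\Gamma d^{-1/2}$. So $S\le C$.

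Since $\log|g_*|$ has mean zero on the circle and $|g_*|^2=S/G^*$, the first estimate and the maximum principle bound $|\log|g_*||$.

Next, $\log S$ differs from $(\log\sigma)\mathbf 1\{\operatorname{Re}\zeta>0\}$ by at most $C$, except on arcs of total length $4d^{-1/2}$, where it differs by at most $C\log\Gamma$. The map $\mu_s^{-1}$ expands arc length by at most $e^{2s}\le d^{1/4}$. For large $d$, these arcs therefore contribute at most $C$ to (8) with $\psi=\log g_*$.

The map $\mu_s$ sends the lower half circle onto the right half circle. Hence the main term in the imaginary part of (8) is

$$-\frac1\pi\int_\pi^{2\pi}\frac{\log\sigma}2\sin\omega\,d\omega=\frac{\log\sigma}\pi.\qquad\square$$

**Proof of part (b).** Let $d:=4\lfloor\kappa/4\rfloor$ and $\Gamma:=\Lambda^{C_1}$, where $C_1$ is a large universal constant. Put

$$n:=\Big\lceil\alpha\max\Big\{\frac1\eta,\frac H{\sqrt\eta}\Big\}\Big\rceil .$$

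We choose $\alpha\in(0,1/32]$ at the end, depending only on $\Lambda$, and then take $\kappa_\Lambda$ large. In particular, $H$ and $n\ge\alpha H$ exceed any required function of $\Lambda$.

Let $\sigma_0=1$, $\sigma_n=\sqrt\Gamma$ and $\sigma_{2n}=\Gamma$, with $1/\sigma_\tau$ interpolated linearly in between. Set $\theta_\tau:=[A(\sigma_\tau)\ B]$. The drift is at most $\delta:=\Gamma/(dn)\le C_\Lambda\delta_\star$.

Suppose, for a contradiction, that $K_\tau$ is stabilizing and $P_{K_\tau}\preceq\Lambda P_\tau^*$ for all $\tau\le2n$. Let $g_\tau,f_\tau,h_\tau$ be the functions $g_K,f,h$ in round $\tau$.

*Step 1: the shifts have a bounded total effect on $g$.* Let $K=K_{\tau+1}$ and $L=A_\tau+BK$. By the resolvent identity and (7),

$$\frac{g_{\tau+1}}{g_\tau h_\tau}-1=-z^2K(I-zL)^{-1}(A_{\tau+1}-A_\tau)(I-zA_{\tau+1})^{-1}B .$$

On $\theta_\tau$, the first claim of Lemma 7.2 gives $P_K\preceq\Lambda dI$. The input component of $\Phi$ has transfer function $zK(I-zL)^{-1}$. By (6), its norm on the circle is at most $2\Lambda d$.

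The displayed function is thus at most $C\Lambda\Gamma^{3/2}/n\le1/2$ in modulus on the circle, and hence on the disc. Taking logarithms and summing gives, for $\tau'\le\tau\le2n$,

$$\Big|\log g_\tau-\log g_{\tau'}-\sum_{j=\tau'}^{\tau-1}\log h_j\Big|\le D:=C\Lambda\Gamma^{3/2}.\tag{10}$$

We may assume $D\le H/8$.

*Step 2: the policy must change its phase.* Let $\varphi_\tau(s):=\arg g_\tau(z_s)$. By Lemmas 7.3(1) and 7.4,

$$\Big|\varphi_\tau'(s)-\frac{\log\sigma_\tau}\pi\Big|\le C\log\Lambda\qquad(0\le s\le H).$$

For $C_1$ large enough, it follows that on $[0,H]$

$$\varphi_\tau'-\varphi_0'\ge1\quad(n\le\tau\le2n),\qquad \varphi_{2n}'-\varphi_n'\ge1.\tag{11}$$

*Step 3: the change of phase raises the gain.* Let $n\le\tau\le2n$ and $H/2\le s\le H$. All the functions $\varphi_j$ vanish at $0$, so (10) and (11) give

$$\sum_{j<\tau}\arg h_j(z_s)\ge H/2-D\ge H/4 .$$

By Lemma 7.3(2) and Cauchy–Schwarz,

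$$\sum_{j<\tau}\log|h_j(z_s)|\ge-2n\eta+\frac{H^2}{64n}.$$

Lemma 7.4 bounds $|\log|g_*||$ in every round, and it bounds $|\log|g_0||$ because $K_0$ is optimal. Using (10) again,

$$|f_\tau(z_s)|^2\le D_1\exp\Big(4n\eta-\frac{H^2}{32n}\Big),\tag{12}$$

where $D_1$ depends only on $\Lambda$.

*Step 4: the later updates are too weak.* By (11), the function $\varphi_{2n}-\varphi_n$ increases by at least $H/2$ between $s=H/2$ and $s=H$. By (10), Lemma 7.3(3) and (12), it increases by at most

$$2D+\sum_{j=n}^{2n-1}\int_{H/2}^H\Big|\frac d{ds}\log h_j(z_s)\Big|\,ds\le\frac H4+Hn\eta\Lambda D_1\exp\Big(4n\eta-\frac{H^2}{32n}\Big).$$

With $y:=n\eta$, we obtain

$$1\le4\Lambda D_1\,y\exp\Big(4y-\frac{H^2}{32n}\Big).\tag{13}$$

By the definition of $n$, either $y\le2\alpha$ or $n^2\eta\le4\alpha^2H^2$.

- In the first case, the right side of (13) is at most $8\Lambda D_1\alpha e^{8\alpha}$.
- In the second case, $H^2/n\ge y/(4\alpha^2)$. The exponent is then at most $-y/(256\alpha^2)$, so the right side is at most $1024\Lambda D_1\alpha^2$.

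For small enough $\alpha$, both bounds are less than $1$. This is a contradiction. $\square$

### 7.4 Costs on a Single Trajectory

**Proof of Corollary 4.1.** The averaging rule gives

$$\|\tilde\theta_t-\theta_t\|\le(1-1/\kappa)\|\tilde\theta_{t-1}-\theta_{t-1}\|+2\nu/\kappa^2 .$$

By induction $\|\tilde\theta_t-\theta_t\|\le2\nu/\kappa$, and hence $\|\tilde\theta_t-\tilde\theta_{t-1}\|\le4\nu/\kappa^2$. By Lemma 7.1, $P^*(\tilde\theta_t)$ is within a factor $1\pm C\nu$ of $P_t^*$.

The sequence $(\tilde\theta_{\tau m})_\tau$ has drift at most $C\nu/(\kappa\ell)$. Part (a) applies to each realization of this sequence, with $\eta=\chi=1$ and horizon bound $2\kappa$. Together with Lemmas 7.1 and 7.2, it shows that the policy played at time $t$ has excess at most $C\nu$ on $\tilde\theta_t$.

Let $V_t$ be the cost-to-go matrix of that policy on $\tilde\theta_t$, and put $V_T:=V_{T-1}$. An update never increases this matrix, and one step of drift increases it by a factor of at most $1+C\nu/\kappa$. Therefore

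$$(1-C\nu)P_t^*\preceq V_t\preceq(1+C\nu)P_t^*,\qquad V_{t+1}\preceq V_t+C\nu I .$$

Write $c_t:=c(x_t,u_t)$ and $y_t:=A_tx_t+B_tu_t$. Let $\tilde y_t$ be the corresponding prediction under $\tilde\theta_t$. Then $V_t[\tilde y_t]=V_t[x_t]-c_t$ and $\|y_t-\tilde y_t\|\le2\nu\sqrt{c_t}/\kappa$. Hence

$$V_t[y_t]\le V_t[\tilde y_t]+2\|V_t\|\|y_t-\tilde y_t\|\|y_t\|\le V_t[x_t]-c_t+C\nu(c_t+\|y_t\|^2).$$

Both $V_t$ and $y_t$ are determined before $w_t$ is drawn, so

$$\mathbb EV_{t+1}[x_{t+1}]\le\mathbb EV_t[x_t]-\mathbb Ec_t+(1+C\nu)J_t^*+C\nu\,\mathbb E\big(c_t+\|x_{t+1}\|^2\big).$$

Summing gives $\mathrm{Cost}\le(1+C\nu)\sum_{t<T}J_t^*+C\nu\,\mathrm{Cost}$. The cost is finite because the gains are bounded, so the first claim follows.

Every causal controller satisfies $c_t+P_t^*[y_t]\ge P_t^*[x_t]$, by (2). Lemma 7.1 gives $P_{t+1}^*\succeq P_t^*-C\nu I$. The same summation yields $(1+C\nu)\mathrm{OPT}\ge\sum_{t<T}J_t^*$, which proves the second claim. $\square$

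A rotating example of the classical type [22] shows that the scale $\kappa^{-2}$ is necessary for the first claim. Let $Q=I$, $\Sigma_w=I$ and $B=0$. Let $U_t$ be the rotation by $-2\gamma t$, and set

$$A_t=I+\gamma\,U_t\begin{pmatrix}-1&4\\0&-1\end{pmatrix}U_t^\top .$$

Then $\|P_t^*\|=O(1/\gamma)$ and the drift is $O(\gamma^2)$. In the coordinates $U_t^\top x_t$, the transition matrix is constant and equals $I+\gamma\left(\begin{smallmatrix}-1&2\\2&-1\end{smallmatrix}\right)+O(\gamma^2)$. This is unstable for small $\gamma$, so every controller has exponentially growing cost.

## 8 Conclusion

With exact gradients and an optimal start, the Gauss–Newton policy update stays within a constant factor of optimal from every state up to drift of order $\kappa^{-1}\min\{\eta,\sqrt\eta/\log\kappa\}$. This order cannot be improved uniformly over dimensions. Two questions remain open: whether stability alone survives faster drift, and whether the logarithm is needed when the dimension is fixed.
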